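# Sharp Worst-Agent Analysis of Decentralized Temporal-Difference Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that share a trajectory but observe private rewards can evaluate a policy by combining temporal-difference (TD) updates with neighbor averaging. Under a constant stepsize, each agent settles around its own equilibrium. Communication never increases the mean squared distance of these equilibria from the team solution. We ask what it does to the worst-off agent. That agent can end up farther from the team solution than every agent learning alone, and we determine the largest possible ratio up to absolute constants. For $M$ agents on an undirected network with spectral gap $\delta$, stepsize $\alpha$, $p\ge2$ features and discount factor $\gamma$, it is

$$\min\Big\{T,\ \sqrt{\Gamma p},\ \sqrt{\Gamma\log(1+T/\Gamma)},\ \sqrt{\log M}\Big\},\qquad T=\frac{\alpha\log M}{\delta},\quad \Gamma=\frac1{1-\gamma^2}.$$

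In particular, the usual factor $\sqrt M$ can always be replaced by $O(\sqrt{\log M})$. The proof bounds two time derivatives of the network's heat kernel by its entropy production. A finite-sample bound with no network parameters transfers these results to the iterates, under both i.i.d. and Markovian sampling.

## 1 INTRODUCTION

Policy evaluation is a basic step of reinforcement learning, and TD learning with linear features is its standard solution on large state spaces [1, 2]. In the multi-agent version, all agents observe the same states, each receives its own reward, and the target is the value function of the average reward. Decentralized TD(0) has each agent average its neighbors' parameters and add a local TD step.

Doan, Maguluri and Romberg [3] analyzed a projected form of this algorithm. Sun, Wang, Giannakis, Yang and Yang [4] removed the projection and treated Markovian samples. Later work improved the dependence on the network [5, 6] and gave exact formulas for the mean squared error [7]. Other work changes the algorithm, using tracking variables [8, 9] or a single final averaging phase [10].

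A guarantee for one agent is usually obtained by bounding one row of the disagreement matrix by its Frobenius norm. In [4] this produces a term of order $\alpha\sqrt M r_{\max}/(1-\lambda_2^W)$, for stepsizes $\alpha\le(1-\lambda_2^W)/4$. Such a bound allows the disagreement of the whole network to collect at a single agent.

Can this happen? With one feature it cannot, since each agent's equilibrium is a convex combination of the solutions found in isolation. With several features, different directions of the parameter are averaged over different parts of the network, and this maximum principle fails. To our knowledge, the size of the failure has not been studied.

The closest results lie outside reinforcement learning. Duchi, Agarwal and Wainwright [11] use mixing times to obtain per-agent bounds logarithmic in $M$, and our bound of order $T$ follows their idea. Gupta, Balakrishnan and Ramdas [12] show that gradient flow on a quadratic has worst-case relative path length of order $\min\{\sqrt p,\sqrt{\log\kappa}\}$, where $\kappa$ is the condition number. We extend these upper bounds to nonsymmetric TD matrices and borrow the use of geometrically spaced eigenvalues.

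Semigroup theory gives a bound of order $\sqrt{\log M}$ in two special cases. For a symmetric TD matrix it follows from the inequalities of Rota and Stein [13, 14]. For a single damped rotation it follows from the analyticity theorem of Liskevich and Perelmuter [15]. For a general matrix, Rota's dilation and Burkholder's inequality [16] give order $\log M$. The main point of our upper bound is that the two effects do not multiply, because both consume the entropy of the same random walk.

Our contributions are as follows.

- **c1)** We prove that an undirected network amplifies the worst agent's error by at most $O(\sqrt{\log M})$, for all weights, stepsizes, features and discount factors.
- **c2)** We determine the worst-case amplification jointly in $M,\delta,\alpha,p,\gamma$, with matching examples.
- **c3)** We bound every agent's fluctuation around its equilibrium, with constants and a stepsize range that depend on neither $M$ nor $\delta$.

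Throughout, $C$ and $c$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathrm i=\sqrt{-1}$.

## 2 DECENTRALIZED POLICY EVALUATION

A fixed policy induces a finite, irreducible and aperiodic Markov chain with transition matrix $P$ and stationary law $\pi$. Agent $m\in\{1,\dots,M\}$, where $M\ge3$, has rewards $R_m(s,s')\in[0,r_{\max}]$. The features $\phi(s)$ span $\mathbb R^p$ and satisfy $\|\phi(s)\|\le1$. We fix $\gamma\in[0,1)$ and put $\Gamma:=1/(1-\gamma^2)$.

### 2.1 Learning in Isolation

For a transition $\xi=(s,s')$, the TD direction of agent $m$ is

$$g_m(\theta,\xi):=\phi(s)\big[R_m(s,s')+\gamma\phi(s')^\top\theta-\phi(s)^\top\theta\big].$$

Under the stationary law $\varpi(s,s'):=\pi(s)P(s,s')$, its mean is $\bar b_m-A\theta$, where

$$A:=\mathbb E_\varpi\big[\phi(s)(\phi(s)-\gamma\phi(s'))^\top\big],\qquad \bar b_m:=\mathbb E_\varpi[R_m(s,s')\phi(s)].$$

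An isolated agent has equilibrium $\theta_m^\circ:=A^{-1}\bar b_m$. The team solution is $\theta^*:=M^{-1}\sum_m\theta_m^\circ$.

Let $S:=(A+A^\top)/2$ and $\omega:=\lambda_{\min}(S)$. The following standard facts are proved in Appendix A. The third is a form of von Neumann's inequality [17].

**Lemma 1.**

1. *We have $\omega>0$ and $\|A\|\le2$. Both $\|Ax\|^2$ and $\|A^\top x\|^2$ are at most $2x^\top Sx$.*
2. *We have $\|S^{-1/2}AS^{-1/2}\|\le\sqrt\Gamma$.*
3. *For every unit vector $x$ there is a probability measure $\nu$ on $\mathbb R$ such that*
$$\|f(A^\top)x\|^2\le\int|f(\mathrm iy)|^2\,d\nu(y)$$
*whenever $f$ is bounded and continuous on $\operatorname{Re}z\ge0$ and holomorphic on $\operatorname{Re}z>0$.*

### 2.2 Learning over a Network

Decentralized TD(0) is the recursion

$$\theta_m(k+1)=\sum_jW_{mj}\theta_j(k)+\alpha\,g_m(\theta_m(k),\xi_k).\tag{1}$$

**Assumption 1.** *The matrix $W$ is symmetric and doubly stochastic. Its second largest eigenvalue satisfies $\lambda_2^W\le1-\delta$ for some $\delta>0$.*

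Put $\mathcal L:=(I-W)/\alpha$. On arrays of $M$ vectors, $M\times M$ matrices act on the agent index and $p\times p$ matrices act on each vector. These two actions commute.

Let $(\theta_m^\infty)$ be the equilibrium of (1) with $g_m$ replaced by its mean. The errors $e_m:=\theta_m^\infty-\theta^*$ and $d_m:=\theta_m^\circ-\theta^*$ satisfy

$$\mathcal Le+Ae=Ad.\tag{2}$$

The symmetric part of $\mathcal L+A$ is positive definite, so the solution is unique and equals

$$e_m=\int_0^\infty Ae^{-tA}u(t)\,dt,\qquad u(t):=\sum_j\mu_t(j)d_j,\qquad \mu_t(j):=(e^{-t\mathcal L})_{mj}.\tag{3}$$

Here $\mu_t$ is the law of a continuous-time random walk on the network started at $m$.

Let $\Delta:=\max_m\|d_m\|$. We exclude the trivial case $\Delta=0$ and define the **amplification factor**

$$\rho:=\frac{\max_m\|\theta_m^\infty-\theta^*\|}{\max_m\|\theta_m^\circ-\theta^*\|}.$$

Since $\|A(\kappa I+A)^{-1}\|\le1$ for $\kappa\ge0$, diagonalizing $\mathcal L$ gives $\sum_m\|e_m\|^2\le\sum_m\|d_m\|^2$. Thus communication does no harm on average, and the Frobenius-norm argument gives $\rho\le\sqrt M$.

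**Remark 1.** Every array $d$ with mean zero is realized, up to scale, by the rewards

$$R_m(s,s')=r_{\max}/2+\varepsilon(\phi(s)-\gamma\phi(s'))^\top d_m$$

with small $\varepsilon>0$. Also, subtracting the mean of $d$ from both $d$ and $e$ preserves (2). Hence any solution of (2) with $\max_m\|e_m\|\ge K\max_m\|d_m\|>0$ and $K>1$ yields an instance with $\rho\ge(K-1)/2$.

## 3 WORST-AGENT PERFORMANCE GUARANTEES

We first study the equilibrium and then the iterates. Our first result depends only on the number of agents.

**Theorem 1.** *Under Assumption 1, $\rho\le C\sqrt{\log M}$ for every $\alpha>0$.*

The proof, in Appendix C, uses no property of $A$ other than $S\succ0$. It rests on the entropy

$$\mathcal E(t):=-\sum_j\mu_t(j)\log\mu_t(j),$$

which increases from $0$ to $\log M$. Controlling the movement of a random walk by entropy increments is a known idea; see [18]. The version below, proved in Appendix B, controls two time derivatives.

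**Lemma 2.** *For $t>0$, let $\eta:=\mathcal E(t)-\mathcal E(t/4)$. Then*

$$t\|\dot\mu_t\|_1\le4\sqrt\eta,\qquad t^2\|\ddot\mu_t\|_1\le24\eta+8\sqrt\eta.$$

The other parameters give three further bounds, proved in Appendix D. Define $T:=\alpha\log M/\delta$.

**Theorem 2.** *Under Assumption 1,*

$$\rho\le\min\Big\{4T,\ \sqrt{\Gamma p},\ 8\sqrt{\Gamma\log(1+T/\Gamma)}\Big\}.$$

*Moreover, $\max_m\|\theta_m^\infty-\theta^*\|\le2Tr_{\max}$.*

Together, the two theorems give $\rho\le C\mathcal R$, where

$$\mathcal R:=\min\Big\{T,\ \sqrt{\Gamma p},\ \sqrt{\Gamma\log(1+T/\Gamma)},\ \sqrt{\log M}\Big\}.$$

Appendix E shows that this is sharp in all parameters at once.

**Theorem 3.** *Let $M\ge5$, $p\ge2$, $\gamma\in[0,1)$, $0<\alpha\le1/4$ and $0<\delta\le1/10$. There exist a Markov chain, features, rewards, and a matrix $W$ satisfying Assumption 1 and $W_{mm}\ge1/2$ for all $m$, such that $\rho\ge c\mathcal R$.*

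**Remark 2.** At the stepsize $\alpha=\delta/4$ allowed by the consensus theorem of [4], the worst case behaves as follows when $M\to\infty$.

| Held fixed | Order of the worst-case $\rho$ |
|---|---|
| $\gamma$ and $p\ge2$ | $\sqrt{p/(1-\gamma^2)}$ |
| $\gamma$ only | $\sqrt{(\log\log M)/(1-\gamma^2)}$ |
| $p\ge2$ only, or nothing | $\sqrt{\log M}$ |

**Remark 3.** If $\alpha\le\delta/(4\log M)$, then $\rho\le1$. Conversely, Theorem 3 gives $\rho>1$ once $T$, $M$ and $\Gamma p$ exceed an absolute constant. The stepsizes that protect the worst agent on every instance therefore end at order $\delta/\log M$.

### 3.1 The I.I.D. Setting

Let the initial estimates be deterministic, and put

$$V_0:=\max_m\|\theta_m(0)\|+r_{\max}/\omega.$$

When the $\xi_k$ are independent with law $\varpi$, the equilibrium error is exactly the limiting bias.

**Proposition 1.** *Let Assumption 1 hold, with $W_{mm}\ge1/2$ for all $m$, and let $\alpha\le1/4$. Under i.i.d. sampling,*

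$$\max_m\|\mathbb E\theta_m(k)-\theta_m^\infty\|\le(1-\alpha\omega/2)^kV_0.$$

*Consequently, $\liminf_k\max_m\mathbb E\|\theta_m(k)-\theta^*\|^2\ge\rho^2\Delta^2$.*

### 3.2 The Markovian Setting

Now let $\xi_k=(s(k),s(k+1))$ be taken along one trajectory with any initial law. Let $Q$ be the transition kernel of $(\xi_k)$ on the support of $\varpi$, and set

$$\tau:=1+\sum_{t\ge0}\max_\xi\|Q^t(\xi,\cdot)-\varpi\|_1<\infty.$$

The next result also covers i.i.d. sampling, for which $\tau\le3$.

**Theorem 4.** *Let Assumption 1 hold, with $W_{mm}\ge1/2$ for all $m$. If $\alpha\le c\,\omega/\tau^2$, then for all $m$ and $k$,*

$$\big(\mathbb E\|\theta_m(k)-\theta_m^\infty\|^2\big)^{1/2}\le(1-\alpha\omega/2)^kV_0+C\tau V_0\sqrt{\alpha/\omega}.\tag{4}$$

*Hence $\max_m(\mathbb E\|\theta_m(k)-\theta^*\|^2)^{1/2}$ differs from $\rho\Delta$ by at most the right side of (4).*

Proposition 1 and Theorem 4 are proved in Appendix F. We have not optimized the dependence on $\tau$ and $\omega$.

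The resulting per-agent guarantee depends on the network only through

$$\rho\Delta\le\min\{C\mathcal R\Delta,\ 2\alpha r_{\max}\log M/\delta\}.$$

Compared with the mean-square bounds of [4], this replaces $\sqrt M$ by $\log M$, stays bounded as $\delta\to0$, and drops the condition $\alpha\le\delta/4$. The self-weight condition can be met by using $(I+W)/2$.

The lower bound also survives Markovian noise. Multiplying $\alpha$ and $I-W$ by the same small number leaves $T$ and the equilibrium unchanged, while the last term of (4) tends to zero.

## 4 EXAMPLES

**Four agents already give $\rho>1$.** Take features $(\pm2^{-1/2},\pm\varepsilon)$ with independent fair signs, redrawn at every step. Then $A=\operatorname{diag}(1/2,\varepsilon^2)$. Use a path with $W_{12}=W_{34}=\alpha\varepsilon$ and $W_{23}=\alpha\varepsilon^3$, and let

$$d_1=-d_4=(\sqrt8/3,\ 1/3),\qquad d_2=-d_3=(0,1).$$

As $\varepsilon\to0$, equation (2) leaves the first coordinate unchanged and averages the second within each pair. Thus $e_1\to(\sqrt8/3,\ 2/3)$, which has norm $2/\sqrt3$, while $\Delta=1$.

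**Theorem 1 fails on directed networks.** Consider the directed cycle $(\mathcal Lf)_j=(f_j-f_{j+1})/4$. For $\Gamma\ge2M$, Step 1 of Appendix E gives two features for which $A$ acts on $\mathbb R^2=\mathbb C$ as multiplication by $a=(1+\mathrm i\sqrt{M-1})/(4M)$. Put

$$\beta_j:=\min\{j,M-j\},\qquad e_j:=(1+4a)^j\beta_j,\qquad 0\le j\le M.$$

Then (2) holds with $4a\,d_j=(1+4a)^{j+1}(\beta_j-\beta_{j+1})$. Since $|4a|=M^{-1/2}$ and $|1+4a|^2=1+3/M$, we have $|d_j|\le5\sqrt M$ and $\max_j|e_j|\ge\lfloor M/2\rfloor$. By Remark 1, $\rho\ge c\sqrt M$ for large $M$.

## 5 CONCLUSIONS

We determined, up to absolute constants, how much communication can increase the error of the worst agent in decentralized TD(0). The factor is unbounded, but on undirected networks it is at most of order $\sqrt{\log M}$, whereas directed networks reach order $\sqrt M$. All errors were measured in parameter space, as in [4]. We do not determine the best constants or the corresponding law for the error in the value function.

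# Supplementary materials

## A Proof of Lemma 1

Let $\Sigma:=\mathbb E_\pi[\phi\phi^\top]$, so that $0\prec\Sigma\preceq I$, and write $A=\Sigma^{1/2}J\Sigma^{1/2}$. Stationarity and Cauchy–Schwarz give $\|I-J\|\le\gamma$. Expanding $\|(I-J)v\|^2\le\gamma^2\|v\|^2$ yields

$$\|Jv\|^2+\|v\|^2/\Gamma\le2\operatorname{Re}v^*Jv,\qquad v\in\mathbb C^p.$$

The same holds for $J^\top$. Taking $v=\Sigma^{1/2}x$ proves part 1.

The left side is at least $2|v^*Jv|/\sqrt\Gamma$. Hence

$$|x^*Ax|\le\sqrt\Gamma\,x^*Sx,\qquad x\in\mathbb C^p.\tag{5}$$

The matrix $S^{-1/2}AS^{-1/2}$ is the identity plus a skew-symmetric matrix. It is therefore normal, and (5) proves part 2.

For part 3, put

$$\Pi(y):=\frac{(A^\top-\mathrm iy)^{-1}+(A+\mathrm iy)^{-1}}{2\pi}=\frac1\pi(A^\top-\mathrm iy)^{-1}S(A+\mathrm iy)^{-1}\succeq0.$$

This function decays quadratically. Closing the contour in the right half-plane gives $\int f(\mathrm iy)\Pi(y)\,dy=f(A^\top)$, and in particular $\int\Pi=I$. For a unit vector $v$, Cauchy–Schwarz gives

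$$|v^*f(A^\top)x|^2\le\int|f(\mathrm iy)|^2\,x^*\Pi(y)x\,dy.$$

Take $d\nu=x^*\Pi(y)x\,dy$. ∎

## B Proof of Lemma 2

Write $c_{jl}:=W_{jl}/\alpha$ and abbreviate $\mu_t(j)$ to $\mu_j$. These numbers are positive for $t>0$, since the network is connected. Define

$$\|f\|_t^2:=\sum_j\mu_jf_j^2,\qquad \mathcal D_t(f):=\frac12\sum_{j,l}c_{jl}(\mu_j+\mu_l)(f_j-f_l)^2,\qquad \mathcal I_t:=\sum_{j,l}c_{jl}\frac{(\mu_j-\mu_l)^2}{\mu_j+\mu_l}.$$

The inequality $(a-b)(\log a-\log b)\ge2(a-b)^2/(a+b)$ gives

$$\dot{\mathcal E}(t)=\frac12\sum_{j,l}c_{jl}(\mu_j-\mu_l)(\log\mu_j-\log\mu_l)\ge\mathcal I_t.$$

Fix $b>0$ and $f\in\mathbb R^M$. For $0<t\le b$, put $f_t:=e^{-(b-t)\mathcal L}f$, and let $y_t:=\dot\mu_t/\mu_t$ entrywise. Symmetry of $\mathcal L$ and the identity $(2f\mathcal Lf-\mathcal L(f^2))_j=\sum_lc_{jl}(f_j-f_l)^2$ give

$$\frac d{dt}\|f_t\|_t^2=\mathcal D_t(f_t),\qquad \frac d{dt}\|y_t\|_t^2=-\mathcal D_t(y_t).\tag{6}$$

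**1) Bounding the first derivative.** For $0<t\le b$, Cauchy–Schwarz gives

$$|\langle\dot\mu_b,f\rangle|=|\langle\mathcal L\mu_t,f_t\rangle|\le\sqrt{\mathcal I_t\,\mathcal D_t(f_t)}.$$

Integrate over $[a,b]$, where $0<a<b$, and use (6). This yields

$$(b-a)|\langle\dot\mu_b,f\rangle|\le\sqrt{\mathcal E(b)-\mathcal E(a)}\,\|f\|_b.$$

Choosing $f=y_b$, we obtain

$$\|y_b\|_b\le\frac{\sqrt{\mathcal E(b)-\mathcal E(a)}}{b-a}.\tag{7}$$

Now let $\eta:=\mathcal E(b)-\mathcal E(b/4)$ and $Y:=4\sqrt\eta/b$. Applying (7) on $[b/4,b/2]$ and then (6) gives

$$\sup_{b/2\le t\le b}\|y_t\|_t\le Y,\qquad\int_{b/2}^b\mathcal D_t(y_t)\,dt\le Y^2.\tag{8}$$

The first claim follows because $\sum_j|\dot\mu_b(j)|\le\|y_b\|_b$.

**2) Bounding the second derivative.** Let $\max_j|f_j|\le1$. Then $f_t$ obeys the same bound, and $\int_{b/2}^b\mathcal D_t(f_t)\,dt\le1$. Using $\ddot\mu=-\mathcal L(\mu y)$, with all quantities on the right evaluated at time $t$, we have

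$$\langle\ddot\mu_b,f\rangle=\langle\ddot\mu_t,f_t\rangle=\sum_j\mu_jy_j^2f_j-\frac12\sum_{j,l}c_{jl}(\mu_lf_j-\mu_jf_l)(y_j-y_l).$$

Furthermore,

$$\mu_lf_j-\mu_jf_l=\tfrac12(\mu_l-\mu_j)(f_j+f_l)+\tfrac12(\mu_j+\mu_l)(f_j-f_l).$$

For $t\in[b/2,b]$, Cauchy–Schwarz therefore gives

$$|\langle\ddot\mu_b,f\rangle|\le Y^2+\Big(\sqrt{\mathcal I_t}+\sqrt{\mathcal D_t(f_t)}\Big)\sqrt{\mathcal D_t(y_t)}.$$

Average over this interval and use (8). The resulting bound is

$$Y^2+\frac2b(\sqrt\eta+1)Y=\frac{24\eta+8\sqrt\eta}{b^2}.$$

Taking the supremum over $f$ completes the proof. ∎

## C Proof of Theorem 1

Normalize $\Delta=1$. Fix an agent $m$ and a unit vector $x$, and let $\nu$ be the measure of Lemma 1. Fix a smooth $\chi\ge0$ supported in $[1/2,2]$ such that the functions $\chi_i(t):=\chi(2^{-i}t)$, $i\in\mathbb Z$, sum to one on $(0,\infty)$. Split the function $u$ of (3) as

$$u=\sum_i\chi_i\,u(2^i)+\sum_iv_i,\qquad v_i:=\chi_i\,(u-u(2^i)).$$

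Since $\|u\|\le1$ and $\|Ae^{-tA}\|$ is integrable, both series can be integrated term by term in (3).

**1) A maximal inequality.** We use Rota's argument [13]. Let $X_t$ be the walk with generator $-\mathcal L$, started from the uniform law. Then

$$\mu_t(X_t)=\Pr(X_0=m\mid X_s,\ s\ge t)$$

is a reverse martingale with values in $[0,1]$ and mean $1/M$. By symmetry, $\mathbb E[\mu_t(X_t)\mid X_0=j]=\mu_{2t}(j)$. With $\mu^*(j):=\sup_i\mu_{2^i}(j)$, Doob's maximal inequality gives

$$\sum_j\mu^*(j)\le M\,\mathbb E\sup_i\mu_{2^i}(X_{2^i})\le M\int_0^1\min\Big\{1,\frac1{Ma}\Big\}da=1+\log M.\tag{9}$$

**2) Bounding the first series.** Let $\Psi(z):=\int_0^\infty ze^{-tz}\chi(t)\,dt$. A direct bound and two integrations by parts show that $|\Psi(z)|\le C\min\{|z|,|z|^{-1}\}$ for $\operatorname{Re}z\ge0$. Hence $\sum_i|\Psi(2^iz)|\le C$ there.

The first series contributes $\sum_jF_j(A)d_j$ to $e_m$, where $F_j(z):=\sum_i\mu_{2^i}(j)\Psi(2^iz)$. These functions satisfy

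$$|F_j(z)|\le C\mu^*(j),\qquad\sum_j|F_j(z)|\le C.$$

Apply part 3 of Lemma 1 to finite partial sums and pass to the limit. Cauchy–Schwarz and (9) give

$$\sum_j\|F_j(A^\top)x\|\le C\sum_j\Big(\mu^*(j)\int|F_j(\mathrm iy)|\,d\nu\Big)^{1/2}\le C\sqrt{\log M}.\tag{10}$$

**3) Bounding one term of the second series.** Let $\eta_i:=\mathcal E(2^{i+1})-\mathcal E(2^{i-3})$, so that $\sum_i\eta_i\le4\log M$. Let $n_i$ be the least nonnegative integer with $\eta_i\le4^{n_i}$, and put $k_i:=n_i-i$.

On the support of $\chi_i$, Lemma 2 gives

$$\|\dot u\|\le C2^{-i}\sqrt{\eta_i},\qquad\|\ddot u\|\le C4^{-i}2^{n_i}\sqrt{\eta_i},\qquad\|u-u(2^i)\|\le C\min\{1,\sqrt{\eta_i}\}\le C2^{-n_i}\sqrt{\eta_i}.$$

Since $2^{-i}\le2^{k_i}$, the product rule yields

$$\|v_i^{(r)}\|\le C\,2^{-n_i}\sqrt{\eta_i}\,2^{rk_i},\qquad r=0,1,2.$$

For compactly supported $v$, we have $A\int e^{-tA}v\,dt=\int e^{-tA}\dot v\,dt$. With $\psi(z):=z/(1+z)^2$, it follows that

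$$\int Ae^{-tA}v_i\,dt=\psi(2^{-k_i}A)\;2^{k_i}\int e^{-tA}\big(v_i+2^{1-k_i}\dot v_i+4^{-k_i}\ddot v_i\big)dt.$$

The support has length at most $2^{i+1}$, and $\|e^{-tA}\|\le1$. Since $k_i+i-n_i=0$, we obtain

$$\Big|x^\top\!\int Ae^{-tA}v_i\,dt\Big|\le C\sqrt{\eta_i}\,\|\psi(2^{-k_i}A^\top)x\|.\tag{11}$$

**4) Summing the second series.** Group the indices by the value of $k_i$, and put $B_k:=\sum_{i:k_i=k}\sqrt{\eta_i}$. Within a group, the integers $n_i$ are distinct and bounded. In a nonempty group, let $i^*$ have the largest $n_i$.

If $n_{i^*}=0$, the group has one member. Otherwise $\eta_{i^*}>4^{n_{i^*}-1}$, so $B_k\le2^{n_{i^*}+1}\le4\sqrt{\eta_{i^*}}$. Consequently,

$$\sum_kB_k^2\le16\sum_i\eta_i\le64\log M.$$

Also $|\psi(\mathrm iy)|\le\min\{|y|,|y|^{-1}\}$, so Lemma 1 gives $\sum_k\|\psi(2^{-k}A^\top)x\|^2\le3$. By Cauchy–Schwarz, the sum of (11) over $i$ is at most $C\sqrt{\log M}$. Together with (10), this proves $|x^\top e_m|\le C\sqrt{\log M}$. ∎

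## D Proof of Theorem 2

Normalize $\Delta=1$. The array $d$ has mean zero, and $\|\mu_t-\mathbf 1/M\|_1\le\sqrt Me^{-\delta t/\alpha}$. Since $M\ge3$,

$$\|u(t)\|\le\min\{1,M^{1/2-t/T}\}\le2e^{-t/T}.\tag{12}$$

**1) The bounds involving only $T$.** Substituting (12) and $\|Ae^{-tA}\|\le2$ in (3) gives $\rho\le4T$. Before normalization, the vectors $Ad_j=\bar b_j-M^{-1}\sum_l\bar b_l$ have mean zero and norm at most $r_{\max}$. The same argument applied to them gives $\|e_m\|\le2Tr_{\max}$.

**2) The bound involving $p$.** Fix a unit vector $x$ and let $\ell(t):=\|A^\top e^{-tA^\top}x\|$. Then $|x^\top e_m|\le\int\ell(t)\|u(t)\|\,dt$. Differentiating $\|e^{-tA^\top}x\|^2$ and $\|e^{-tA}\|_F^2$ shows that

$$\int_0^\infty\|S^{1/2}e^{-tA^\top}x\|^2dt=\frac12,\qquad\int_0^\infty\|e^{-tA^\top}S^{1/2}\|_F^2\,dt=\frac p2.\tag{13}$$

By part 2 of Lemma 1,

$$\ell(2t)=\|e^{-tA^\top}A^\top e^{-tA^\top}x\|\le\sqrt\Gamma\,\|e^{-tA^\top}S^{1/2}\|_F\,\|S^{1/2}e^{-tA^\top}x\|.$$

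Cauchy–Schwarz gives $\int\ell(t)\,dt=2\int\ell(2t)\,dt\le\sqrt{\Gamma p}$.

**3) The logarithmic bound.** By (5), $\|e^{-zA}\|\le1$ whenever $|z-t|\le t/\sqrt\Gamma$. Cauchy's estimates give $\|(tA/\sqrt\Gamma)^re^{-tA}\|\le r!$, and hence $\|(I+tA/\sqrt\Gamma)^2e^{-tA}\|\le5$. With $\psi$ as in Appendix C,

$$\ell(t)\le\frac{5\sqrt\Gamma}t\,\|\psi(tA^\top/\sqrt\Gamma)x\|.$$

Since $\int_0^\infty|\psi(\mathrm iy)|^2dy/y=1/2$, part 3 of Lemma 1 gives $\int(t/\Gamma)\ell(t)^2dt\le25/2$. Part 1 and (13) give $\int\ell(t)^2dt\le1$. By Cauchy–Schwarz and (12),

$$|x^\top e_m|^2\le54\int_0^\infty\frac{e^{-2t/T}}{1+t/\Gamma}\,dt=54\,\Gamma\,\mathbb E\log(1+\zeta/\Gamma),$$

where $\zeta$ is exponential with mean $T/2$. Jensen's inequality completes the proof. ∎

## E Proof of Theorem 3

Put $\lambda:=\delta/\alpha=(\log M)/T$.

**1) The Markov chain and features.** Let $1\le n\le p/2$ be an integer, and let $1\le h\le\max\{1,\Gamma/2\}$. Choose $\zeta\in\mathbb C$ with

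$$1-\gamma\bar\zeta=(1+\mathrm i\sqrt{h-1})/h,$$

taking $\zeta=0$ if $h=1$. For $h>1$ we have $|\gamma\zeta|^2=1-1/h<\gamma^2$, so $|\zeta|<1$ in all cases. For a large enough $K\ge3$, there is therefore a law of full support on the $K$-th roots of unity with mean $\zeta$.

A state consists of $n$ such roots $Z_1,\dots,Z_n$ and $p-2n$ signs. At each step, every $Z_i$ is multiplied by an independent draw from this law, and the signs are redrawn independently and fairly. All transition probabilities are positive, and the stationary law is uniform.

The features are $2^{-i/2}Z_i\in\mathbb C=\mathbb R^2$, together with the signs multiplied by $(2^{-n}/p)^{1/2}$. They span $\mathbb R^p$ and have norm at most one. The matrix $A$ is block diagonal, and its $i$-th block is multiplication by

$$a_i=2^{-i-1}(1-\gamma\bar\zeta)=\frac{1+\mathrm i\sqrt{h-1}}{t_i},\qquad t_i:=2^{i+1}h.$$

**2) The network.** Suppose $N\ge1$ and $5^N\le M$. Divide the agents into levels $\mathcal V_0,\dots,\mathcal V_N$, with $|\mathcal V_\ell|=4^\ell$ for $\ell<N$. Then $|\mathcal V_N|\ge4^N$. Choose rates

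$$\frac2{5\alpha}\ge w_0\ge\dots\ge w_{N-1}\ge4\lambda.$$

Join every agent of $\mathcal V_\ell$ to every agent of $\mathcal V_{\ell+1}$ with weight $\alpha w_\ell/|\mathcal V_{\ell+1}|$. Join distinct agents of $\mathcal V_N$ with weight $\delta/|\mathcal V_N|$. The off-diagonal row sums are at most $1/2$, and the remaining mass goes on the diagonal.

On functions constant on levels,

$$(\mathcal Lf)_\ell=w_\ell(f_\ell-f_{\ell+1})+q_\ell(f_\ell-f_{\ell-1}),\qquad q_0=w_N=0,\quad q_\ell\le w_{\ell-1}/4.$$

If such a function vanishes from level $\ell\ge1$ onward, then

$$\langle f,\mathcal Lf\rangle=\sum_{k<\ell}4^kw_k(f_k-f_{k+1})^2\ge\frac{w_{\ell-1}}4\sum_{k<\ell}4^kf_k^2.\tag{14}$$

This follows from the triangle inequality and $\sum_{k<\ell}4^kf_{k+1}^2\le\frac14\sum_{k<\ell}4^kf_k^2$.

By (14) with $\ell=N$ and the min–max principle, the second smallest eigenvalue of $\mathcal L$ on level-constant functions is at least $\lambda$. Their orthogonal complement is spanned by zero-sum functions supported on one level. These have eigenvalue $w_\ell+q_\ell$ for $\ell<N$, and $q_N+\lambda$ for $\ell=N$. Thus Assumption 1 holds.

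**3) The case of bounded $\mathcal R$.** Take $n=h=1$, so that $a_1=1/4$. Let $N=\lfloor\log_5M\rfloor\ge(\log M)/4$ and $w_\ell=4\lambda$. Let the first coordinate of $e$ be the level number minus its mean over agents, and let the other coordinates vanish.

The array $d:=e+4\mathcal Le$ has mean zero and satisfies (2). Since $\max_m\|e_m\|\ge N/2$ and $\|(\mathcal Le)_m\|\le4\lambda$,

$$\rho\ge\frac{N/2}{N/2+16\lambda}\ge\frac T{T+128}.$$

As $\mathcal R\le T$, this proves the theorem when $\mathcal R$ is below any fixed absolute constant. From now on, assume $\mathcal R^2\ge512$.

**4) Choosing the parameters.** Set

$$U:=\mathcal R^2/512,\qquad h:=\min\{U,\max\{1,\Gamma/2\}\},\qquad n:=\lfloor U/h\rfloor.$$

Then $U/2\le nh\le U\le(\log M)/8$. We also have $2n\le p$ and $2^nh\le T/128$:

- If $h=U$, then $n=1$, and $\mathcal R^2\le\Gamma\log(1+T/\Gamma)\le T$ gives the claim.
- Otherwise $\Gamma/2\le h\le\Gamma$, so $256n\le\mathcal R^2/\Gamma\le\min\{p,\log(1+T/\Gamma)\}$. Hence $T/h\ge e^{256n}-1\ge128\cdot2^n$.

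Divide the links between levels into $n$ consecutive stages. Stage $i$ has rate $\sigma_i:=\max\{h/t_i,4\lambda\}$ and contains $N_i:=\lceil\sigma_it_i\rceil$ links. It runs from level $\ell_{i-1}$ to level $\ell_i$, where $\ell_0=0$ and $\ell_n=N$. These rates meet the conditions of Step 2. Since $\sigma_it_i\ge1$, we have $t_i\le N_i/\sigma_i\le2t_i$, and

$$N\le2nh+32\lambda2^nh\le\tfrac12\log M\le\log_5M.$$

**5) Solving the homogeneous equation.** Define polynomials by $\Lambda_0=1$ and

$$w_\ell(\Lambda_{\ell+1}-\Lambda_\ell)=z\Lambda_\ell+q_\ell(\Lambda_\ell-\Lambda_{\ell-1}),\qquad0\le\ell<N.\tag{15}$$

Then $\Lambda_\ell(0)=1$. By the three-term recurrence for tridiagonal determinants, $\Lambda_\ell(z)=\prod_\kappa(1+z/\kappa)$. Here $\kappa$ runs over the eigenvalues of the leading $\ell\times\ell$ block of $\mathcal L$ on level-constant functions.

Let $\ell\le\ell_i$. By (14), each such $\kappa$ is at least $\sigma_i/4\ge h/(4t_i)$. Differentiating (15) at zero and using induction gives $w_k(\Lambda_{k+1}'(0)-\Lambda_k'(0))\le4/3$. Therefore

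$$\sum_\kappa\frac1\kappa=\Lambda_\ell'(0)\le\frac43\sum_{i'\le i}\frac{N_{i'}}{\sigma_{i'}}\le\frac{16}3t_i.$$

Moreover,

$$\log|1+a_i/\kappa|\le\frac1\kappa\Big(\operatorname{Re}a_i+\frac{|a_i|^2}{2\kappa}\Big)\le\frac3{\kappa t_i}.$$

It follows that $|\Lambda_\ell(a_i)|\le C_0:=\exp(16)$ for all $\ell\le\ell_i$.

**6) Constructing the errors.** Let $\beta_\ell^{(i)}$ equal one for $\ell\le\ell_{i-1}$, zero for $\ell\ge\ell_i$, and be linear in between. In block $i$, define

$$e_\ell^{(i)}:=\Lambda_\ell(a_i)\beta_\ell^{(i)},\qquad d^{(i)}:=e^{(i)}+\mathcal Le^{(i)}/a_i.$$

Set the remaining coordinates to zero. Then (2) holds, and (15) gives

$$a_id_\ell^{(i)}=w_\ell\Lambda_{\ell+1}(a_i)\big(\beta_\ell^{(i)}-\beta_{\ell+1}^{(i)}\big)+q_\ell\Lambda_{\ell-1}(a_i)\big(\beta_\ell^{(i)}-\beta_{\ell-1}^{(i)}\big),$$

where terms with a zero rate are omitted. Only links of stage $i$ contribute. Thus $d^{(i)}$ vanishes outside $[\ell_{i-1},\ell_i]$, and

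$$|d_\ell^{(i)}|\le\frac{5C_0\sigma_i}{4N_i|a_i|}\le\frac{5C_0}{4\sqrt h}.$$

At most two blocks of $d$ are nonzero on any level, so $\max_m\|d_m\|\le2C_0/\sqrt h$. At level zero, all $n$ blocks of $e$ equal one, so $\max_m\|e_m\|\ge\sqrt n$. Remark 1 gives rewards with

$$\rho\ge\frac12\Big(\frac{\sqrt{nh}}{2C_0}-1\Big)\ge\frac12\Big(\frac{\mathcal R}{64C_0}-1\Big).$$

This is at least $c\mathcal R$ when $\mathcal R\ge128C_0$. Step 3 covers the remaining case. ∎

## F Proofs of Proposition 1 and Theorem 4

For a random array $\Theta=(\theta_m)$, put $|\Theta|:=\max_m(\mathbb E\|\theta_m\|^2)^{1/2}$, and use the same symbol for the induced operator norm.

**1) The mean recursion.** Write

$$\mathcal K:=W-\alpha A=\tfrac12(X+Y),\qquad X:=2W-I,\qquad Y:=I-2\alpha A.$$

The matrix $X$ is stochastic, so $|X|\le1$. For $\alpha\le1/4$, Lemma 1 gives

$$\|Yx\|^2\le\|x\|^2-4\alpha(1-2\alpha)x^\top Sx\le(1-2\alpha\omega)\|x\|^2.$$

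Hence $|\mathcal K|\le q:=1-\alpha\omega/2$.

Let $\tilde\Theta_k$ follow the mean recursion from the initial array $\Theta_0$. By (3), $\theta_m^\infty=\int e^{-tA}\sum_j\mu_t(j)\bar b_j\,dt$, so $|\Theta^\infty|\le r_{\max}/\omega$. Therefore

$$|\tilde\Theta_k-\Theta^\infty|\le q^kV_0,\qquad|\tilde\Theta_k|\le2V_0.\tag{16}$$

Write $\Theta_k=(\theta_m(k))$. Under i.i.d. sampling, $\mathbb E\Theta_k=\tilde\Theta_k$. This and Jensen's inequality prove Proposition 1.

**2) A smoothing estimate.** Take $c\le1/8$ in Theorem 4, so that $\alpha\le\min\{1/4,\omega\}$. Since $X$ and $Y$ are commuting contractions, the binomial theorem gives

$$|(X-Y)\mathcal K^s|\le2^{-s}\sum_i\left|\binom s{i-1}-\binom si\right|=2^{1-s}\binom s{\lfloor s/2\rfloor}\le\frac2{\sqrt{s+1}}.$$

For $t\in\{2s,2s+1\}$, it follows that $|(X-Y)\mathcal K^t|\le2q^s/\sqrt{s+1}$. Now use $\sum_sq^s/\sqrt{s+1}\le3/\sqrt{1-q}$ together with

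$$I-W=\alpha A-\tfrac12(X-Y),\qquad I-\mathcal K=I-W+\alpha A.$$

We obtain

$$\sum_{t\ge0}\Big(|(I-W)\mathcal K^t|+|(I-\mathcal K)\mathcal K^t|\Big)\le\frac C{\sqrt{\alpha\omega}}+\frac C\omega\le\frac C{\sqrt{\alpha\omega}}.\tag{17}$$

**3) Decomposing the noise.** We use the Poisson-equation method [19]. Let $G(\Theta,\xi)$ be the array of TD directions, let $\bar G(\Theta)$ be its stationary mean, and put $\hat G:=\sum_{t\ge0}(Q^tG-\bar G)$. Then $G-\bar G=\hat G-Q\hat G$. The $m$-th entry of $\hat G$ has the form $\hat H(\xi)\theta_m+\hat b_m(\xi)$, with $\|\hat H\|\le2\tau$ and $\|\hat b_m\|\le\tau r_{\max}$.

Define

$$U_j:=\hat G(\Theta_j,\xi_j),\qquad D_j:=\hat G(\Theta_j,\xi_{j+1})-(Q\hat G)(\Theta_j,\xi_j).$$

The $D_j$ are martingale differences. Because the agents share the trajectory, $\hat H(\xi_{j+1})$ commutes with $W$. Using (1), we get

$$G(\Theta_j,\xi_j)-\bar G(\Theta_j)=D_j+(U_j-U_{j+1})+(W-I)\hat H(\xi_{j+1})\Theta_j+\alpha\hat H(\xi_{j+1})G(\Theta_j,\xi_j).$$

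Substitute this into

$$Z_k:=\Theta_k-\tilde\Theta_k=\alpha\sum_{j<k}\mathcal K^{k-1-j}\big(G(\Theta_j,\xi_j)-\bar G(\Theta_j)\big).$$

With $L_k:=r_{\max}+\max_{j\le k}|\Theta_j|$, the four contributions are bounded as follows.

- By orthogonality of martingale differences at each agent, the first is at most $C\alpha\tau L_k(\sum_tq^{2t})^{1/2}$.
- By summation by parts and (17), the second is at most $C\alpha\tau L_k(1+(\alpha\omega)^{-1/2})$.
- By (17), the third is at most $C\alpha\tau L_k(\alpha\omega)^{-1/2}$.
- The fourth is at most $C\alpha^2\tau L_k/(1-q)$.

Thus $\max_{j\le k}|Z_j|\le C_1\tau\sqrt{\alpha/\omega}\,L_k$ for an absolute constant $C_1$. By (16) and $\omega\le2$, we have $L_k\le4V_0+\max_{j\le k}|Z_j|$. Choose $c$ so that $C_1\tau\sqrt{\alpha/\omega}\le1/2$. Then $|Z_k|\le8C_1\tau V_0\sqrt{\alpha/\omega}$, and combining this with (16) proves (4). The last claim of Theorem 4 follows from the triangle inequality. ∎
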